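# Out-of-Variable Generalization up to Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a learner determine how a response depends on variables that it has never seen together with that response? Guo, Wildberger and Schölkopf showed that it can when one skewed variable is missing, that variable enters affinely, and the noise is symmetric. We treat any number of missing variables, nonlinear mechanisms, and noise of unknown law. For independent missing causes with arbitrary moment-determinate laws of infinite support, almost every polynomial mechanism of degree at least three is identified exactly up to the affine symmetries of their joint law. The same holds for dependent causes with any smooth, light-tailed density, from degree six on. For bounded causes, it holds for deep tanh networks under explicit conditions on the weights. In each case, generic out-of-variable identification is possible if and only if the missing causes have no affine symmetry. For polynomials, finitely many residual cumulants suffice and yield the parametric rate of estimation.

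## 1 Introduction

Datasets about the same system rarely record the same variables. A registry may link an outcome to routine measurements, while a separate cohort measures further causes of that outcome but never the outcome itself. Guo, Wildberger and Schölkopf (2024) call transfer between such environments *out-of-variable* (OOV) generalization. They observed that a missing cause shapes the distribution of the regression residuals. From the third residual moment they recover the mechanism exactly, provided that it is affine in a single skewed missing cause and the noise is symmetric. For other mechanisms they use a first-order approximation.

This leaves open whether exact transfer is special to affine models. With several missing causes and a nonlinear mechanism, a scalar residual mixes all their effects and interactions with the noise. We show that these can nevertheless be separated. The only ambiguity that generically remains is one that can be read off from the law of the unlabeled covariates.

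Several lines of work bear on the question.

**Data combination.** Cross and Manski (2002) bound a regression when the response and some regressors come from different samples. D'Haultfœuille, Gaillac and Maurel (2022) characterize the identified set in partially linear models. These works do not assume independent noise, and in general they obtain sets of possible answers.

**Unlinked regression.** Recovery from the separate laws of covariates and response has been studied for monotone functions (Balabdaoui, Doss and Durot, 2021) and linear functions (Azadkia and Balabdaoui, 2024). Balabdaoui, Slawski and Steffani (2025) show that the linear case is already delicate when the independent covariates have different laws. Our setting differs in having at least one covariate that is observed with the response.

**Polynomials of random vectors.** Grünbaum (1975) found inequivalent cubics in Gaussian variables with the same law. Chen, Li, Li and Zhang (2022) learn quadratic and low-rank polynomial maps with many outputs from rotation-invariant inputs. Assaad (2026) identifies polynomials up to orthogonal equivalence from correlated Gaussian moments. We have one output, and the input law is arbitrary within our hypotheses. Rotation-invariant laws are among those for which OOV prediction fails.

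**Network identifiability.** Fefferman (1994) recovers a generic deep tanh network from its input–output map. Here that map is itself unknown, because some inputs never appear alongside the output.

Our contributions are as follows.

- We determine the exact identified set of a generic polynomial mechanism, for any number of missing causes and unknown noise (Theorem 3). The law of the causes is fixed in advance and need not be generic.
- We deduce a necessary and sufficient condition for generic identification of the target predictor (Corollary 4).
- We determine the identified set for neural networks of any depth (Theorem 5).
- We give a root-$N$ estimator for polynomials (Theorem 7), and examples showing why restrictions on the mechanism are needed (Proposition 2).

## 2 Out-of-Variable Generalization and Symmetry

Consider the structural model

$$Y:=\phi(X,Z)+\epsilon,\qquad X\in\mathbb R^m,\quad Z\in\mathbb R^d,\quad m,d\ge1,$$

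with $X,Z,\epsilon$ independent. The *source* environment records $(X,Y)$. The *target* environment records $Z$ and a subvector $X_S$ of $X$, without $Y$. We want the target predictor

$$f_t(x_S,z)=\mathbb E[\phi(X,z)\mid X_S=x_S].$$

The model of Guo et al. has $X=(X_1,X_2)$, $X_S=X_2$ and $Z=X_3$.

Throughout, $X$ has a density and finite moments. The noise is integrable with mean zero, and its law is unknown. The vector $Z$ has finite moments that determine its law, and its covariance is invertible. After an affine change of coordinates, $Z$ is centered with identity covariance.

**Definition.** A mechanism $\psi$ is *source-equivalent* to $\phi$ if there is a centered noise $\epsilon'$, independent of $(X,Z)$, such that $(X,\psi(X,Z)+\epsilon')$ has the law of $(X,Y)$.

Let $G$ be the group of affine maps $g$ with $gZ\overset d=Z$. By our normalization, $G$ is a closed subgroup of $O(d)$. Write $\phi^g(x,z)=\phi(x,gz)$.

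**Observation.** For every $g\in G$, the mechanism $\phi^g$ is source-equivalent to $\phi$.

Identification up to $G$ is therefore the strongest possible conclusion.

## 3 Residual Generalization with Nonlinear Mechanisms

### 3.1 Problem Formulation

Let $\mathcal P_k$ be the space of real polynomials in $(x,z)$ of total degree at most $k$. Let $\mathcal N_n$ consist of the functions

$$\phi(x,z)=H\big(\tanh(w_1\cdot x+W_1\cdot z+\beta_1),\dots,\tanh(w_n\cdot x+W_n\cdot z+\beta_n)\big),$$

where $H$ is real analytic on a neighborhood of $[-1,1]^n$. This infinite-dimensional class contains every tanh network whose first hidden layer has width at most $n$.

Write $\phi_x=\phi(x,\cdot)$, and let $\kappa_j(f)$ be the $j$-th cumulant of $f(Z)$. We use the source environment only through the following fact.

**Lemma 1.** *Let $\phi,\psi\in\mathcal P_k$, or let $\phi,\psi\in\mathcal N_n$ with $Z$ bounded. If they are source-equivalent, then*

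$$\kappa_1(\psi_x)=\kappa_1(\phi_x)\ \text{ for all }x,\qquad \kappa_j(\psi_x)-\kappa_j(\phi_x)\ \text{ is constant in }x\ \text{ for }j\ge2.\tag{1}$$

*Proof.* For almost every value $x$ of $X$, and for $t$ near zero,
$$\frac{\mathbb Ee^{it\psi_x(Z)}}{\mathbb Ee^{it\phi_x(Z)}}=\frac{\mathbb Ee^{it\epsilon}}{\mathbb Ee^{it\epsilon'}}.$$
The left side is smooth in $t$ and the right side is free of $x$. Take logarithms and differentiate at zero. The identities extend to all $x$ by analyticity. ∎

### 3.2 Challenges in Nonlinear OOV Generalization

Absence of symmetry does not by itself give identification.

**Proposition 2.** *In each of the following examples, $G=\{I\}$.*

*(a) For a standardized exponential variable $Z$, there is an analytic map $T\ne\mathrm{id}$ such that $\phi(x,Tz)$ is source-equivalent to $\phi(x,z)$ for every $\phi$.*

*(b) For suitable independent Gamma causes, every $\mathcal P_k$ with $k\ge1$ contains distinct source-equivalent mechanisms.*

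*(c) For $m=1$ and each $d\ge14$, there is an analytic density for $Z$, with Gaussian tails, under which almost every $\phi\in\mathcal P_2$ has a continuum of source-equivalent mechanisms in $\mathcal P_2$.*

Thus the function class must be restricted, some exceptional mechanisms must be excluded, and low degree can be an obstacle. Part (a) is the familiar ambiguity of nonlinear ICA (Hyvärinen and Pajunen, 1999). Part (b) adapts a convolution example of Balabdaoui et al. (2025). The proof is in Appendix B.6.

### 3.3 Identification in Nonlinear OOV Generalization

#### 3.3.1 With polynomial mechanisms

**Theorem 3.** *Assume one of the following.*

- **(Ind)** *$k\ge3$, and $Z_1,\dots,Z_d$ are independent, each with infinite support.*
- **(Dep)** *$k\ge6$, and $Z$ has a density $\rho\in C^1(\mathbb R^d)$ with $\int e^{a|z|}(\rho+|\nabla\rho|)\,dz<\infty$ for some $a>0$.*

*Then there are a proper algebraic subset $\mathcal E\subset\mathcal P_k$ and an integer $J$ such that, for all $\phi\in\mathcal P_k\setminus\mathcal E$ and all $\psi\in\mathcal P_k$, the following are equivalent:*

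1. *$\psi$ is source-equivalent to $\phi$;*
2. *(1) holds for the cumulants of order at most $J$;*
3. *$\psi=\phi^g$ for some $g\in G$.*

The set $\mathcal E$ is closed and has measure zero. The competitor $\psi$ need not be generic or close to $\phi$. The proof occupies Appendices A and B.1–B.3.

**Corollary 4.** *Assume (Ind) or (Dep). If $G=\{I\}$, the target predictor is identified within $\mathcal P_k$ for almost every $\phi$. If $G\neq\{I\}$, it is unidentified for almost every $\phi$.*

*Proof.* The first claim follows from Theorem 3. For $g\ne I$, the polynomial $\mathbb Ef_t(X_S,z)=\mathbb E\phi(X,z)$ is $g$-invariant only when $\phi$ lies in a proper subspace. Off that subspace, $\phi$ and $\phi^g$ have different target predictors. ∎

For one missing cause, $G=\{I\}$ says that its law is asymmetric. Its third moment may vanish. For independent causes, it says that no $Z_i$ is symmetric and no two agree in law up to sign. Indeed, an orthogonal map that preserves the independence of non-Gaussian coordinates is a signed permutation (Comon, 1994).

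One may also condition on further variables $V$ recorded in both environments. The coefficients of $\phi$ and the laws of $Z$ and $\epsilon$ can then depend on $V$ arbitrarily, provided that the theorem applies at almost every value of $V$.

#### 3.3.2 With neural mechanisms

For networks, genericity can be stated explicitly. The causes may be dependent or discrete.

**Theorem 5.** *Let $Z$ be bounded. Suppose that $\phi\in\mathcal N_n$ satisfies:*

- *the weights $w_{11},\dots,w_{n1}$ on $x_1$ are linearly independent over $\mathbb Q$;*
- *$W_1,\dots,W_n$ span $\mathbb R^d$;*
- *no first partial derivative of $H$ vanishes at $(\operatorname{sign}w_{11},\dots,\operatorname{sign}w_{n1})$.*

*Then $\psi\in\mathcal N_n$ is source-equivalent to $\phi$ if and only if $\psi=\phi^g$ for some $g\in G$.*

In any fully connected tanh architecture with $n\ge d$, these conditions hold for almost all weights. For the third, note that each partial derivative at a corner is analytic in the weights and is positive when they are all positive. The proof, in Appendix B.4, is an identification-at-infinity argument in the sense of Chamberlain (1986). Analyticity makes it valid even when $X$ is bounded.

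#### 3.3.3 Motivating Example

Take $m=d$ and $\phi(x,z)=p(z)+x\cdot z$, with competitor $\psi(x,z)=q(z)+x\cdot Tz$. The conditional cumulants are polynomials in $x$. As in random coefficient regression (Beran and Hall, 1992), their leading terms determine the law of the coefficient of $x$. The next terms determine $p$.

**Lemma 6.** *Suppose that no nonzero polynomial vanishes almost surely at $Z$. Let $p,q$ be polynomials with the same mean, and let $T$ be a linear map. Suppose that for every $j\ge2$,*
$$\kappa_j(q+\ell\circ T)-\kappa_j(p+\ell)$$
*is constant as $\ell$ ranges over the linear forms near zero. Then $T\in G$ and $q=p\circ T$.*

*Proof.* The terms of degree $j$ in $\ell$ give $\kappa_j(\ell\circ T)=\kappa_j(\ell)$. So $TZ$ has the moments of $Z$, and $T\in G$. Replacing $q$ by $q\circ T^{-1}$, we may assume $T=I$.

The terms of degree $j-1$ show that the joint cumulants $\kappa(q-p,\ell,\dots,\ell)$ vanish. Since $q-p$ has mean zero, $\mathbb E[(q-p)\ell^j]=0$ for all $j$ and $\ell$. Powers of linear forms span the polynomials, so $\mathbb E(q-p)^2=0$. ∎

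**Discussion.** The proof of Theorem 3 reduces the general case to this example in three stages.

1. For generic $p$, a perturbation that preserves all moments of $p(Z)$ to first order must vanish at the complex critical points of $p$. It is therefore an infinitesimal affine change of variables, and we show that it comes from $G$.
2. A change in the noise cannot imitate a change in the mechanism at two values of $x$ simultaneously.
3. If a second solution $\Psi(\phi)$ existed on an open set, the first two stages would force $\Psi(\phi+\ell)=\Psi(\phi)+\ell\circ T$. Lemma 6 then applies.

#### 3.3.4 Out-of-variable Learning

Let $F(\phi)$ list the coefficients of $x\mapsto\kappa_1(\phi_x)$ and the nonconstant coefficients of $x\mapsto\kappa_j(\phi_x)$ for $2\le j\le J$. Dropping the constant coefficients removes the noise. This suggests the following estimator.

1. For each $j\le J$, regress $Y^j$ on the monomials in $X$ of degree at most $jk$. Convert the fitted moments to cumulants, obtaining $\widehat F$.
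2. Define $\widetilde F(\psi)$ by substituting the empirical target moments of $Z$ in $F(\psi)$.
3. Let $\widehat\phi$ minimize $\|\widetilde F(\psi)-\widehat F\|$ over a fixed closed ball that contains $\phi$.

**Theorem 7.** *In the setting of Theorem 3, let $\phi\notin\mathcal E$ and let $\epsilon$ have a finite moment of order $2J$. With $N_s$ source observations and $N_t$ unlabeled target observations,*
$$\min_{g\in G}\|\widehat\phi-\phi^g\|=O_P\big(N_s^{-1/2}+N_t^{-1/2}\big).$$

## 4 Conclusion

For generic polynomial and neural mechanisms, a response and its missing causes need never be observed together. The conditional law of the response and the marginal law of the causes determine the mechanism up to affine symmetry, whatever the law of the noise.

Several questions remain. We do not settle degree two under (Ind), or degrees three to five under (Dep). Theorem 3 is generic and does not cover a prescribed lower-dimensional family, such as the affine one of Guo et al. We give no bound on $J$ or on the constant in Theorem 7, and we make no claim of computational efficiency.

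## A Algebraic Tools

### A.1 Standard results

Besides Hilbert's basis theorem and Nullstellensatz, and the Jacobian criterion for algebraic dependence, we use the following.

- **Marcinkiewicz (1939).** A real random variable with all moments and only finitely many nonzero cumulants is Gaussian.
- **Noether's theorem** (see Eisenbud et al., 1996). Let $f_1,\dots,f_d\in\mathbb C[z_1,\dots,z_d]$ have only simple common zeros, and let their leading forms have no common zero except $0$. Then every $v$ vanishing at the common zeros equals $\sum\xi_if_i$, with $\deg(\xi_if_i)\le\deg v$.
- **Semialgebraic sets** (Bochnak et al., 1998). They are closed under projections and Boolean operations. One with empty interior lies in a proper algebraic set. If the projection of one has interior, the projection has a smooth section over some open set.

### A.2 Genericity

*Generic* means outside a countable union of proper algebraic subsets.

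Consider a homogeneous linear system in finitely many unknowns, with coefficients polynomial in a parameter. Cramer's rule, applied to a nonzero minor of maximal size, gives two facts.

- **(G1)** At a generic parameter, every solution is the value of a *polynomial solution*: one that is polynomial in the parameter and solves the system identically.
- **(G2)** The dimension of the solution space is minimal on a nonempty Zariski-open set.

When the unknowns are polynomials in $t$, we apply these facts for every bound on their degrees.

### A.3 Moment series

Let $P$ be the space of real polynomials in $z$ of degree at most $k$. Let $\mathcal L$ be the space of all linear functionals on $\mathbb C[z]$, and put $L(f)=\mathbb Ef(Z)$. For $\delta\in\mathcal L$, define $(f\delta)(h)=\delta(fh)$ and $(D_i\delta)(h)=\delta(\partial_ih)$. Under (Ind) or (Dep), $L(f\bar f)>0$ for $f\ne0$. Hence

$$fL=0\quad\Longrightarrow\quad f=0.\tag{2}$$

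Define the formal power series

$$\langle\delta\rangle_p=\delta(e^{tp})=\sum_{j\ge0}\frac{t^j}{j!}\delta(p^j),\qquad u_p(v)=\frac{\langle vL\rangle_p}{\langle L\rangle_p}=\sum_{j\ge1}\frac{t^{j-1}}{j!}\,\frac{d}{ds}\Big|_{s=0}\kappa_j(p+sv).$$

The constant term of $p$ does not affect these ratios or linear relations among the series, so we omit it when parametrizing $p$.

Let $\mathfrak g$ be the Lie algebra of $G$, and put $A\cdot p=(Az)\cdot\nabla p$. Then $u_p(c+A\cdot p)=c$ for every constant $c$ and every $A\in\mathfrak g$.

The next lemma is an algebraic form of stationary phase, in the spirit of Malgrange (1974).

**Lemma 8.** *Let $p=\theta+b\cdot z$, where $\theta$ ranges over a finite-dimensional space $\Theta$ of polynomials. Let $\delta_a\in\mathcal L$, and let $c_a(t,\theta,b)$ be finitely many polynomials in $t$, $b$ and the coefficients of $\theta$. Put $B_i=t^{-1}D_i-\partial_i\theta$.*

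*(a) The $B_i$ commute. The relation $\sum_ac_a\langle\delta_a\rangle_p=0$ holds identically if and only if*
$$\Delta:=\sum_ac_a(t,\theta,B)\,\delta_a=0\quad\text{in }\mathcal L[t^{\pm1},\theta].$$

*(b) Suppose that the relation holds and every $c_a$ has degree at most $r$ in $t$. Let $c_a^*$ be the coefficient of $t^r$. Then $\sum_ac_a^*(\theta,-\nabla\theta(z))\,\delta_a=0$.*

*(c) If $\Theta$ contains the quadratic forms and a polynomial $c$ satisfies $c(\theta,-\nabla\theta(z))\equiv0$, then $c=0$.*

*Proof.* Commutativity follows from $[D_i,f]=-\partial_if$. Differentiating $e^{tp}$ gives $(B_i\delta)(e^{tp})=b_i\,\delta(e^{tp})$. So the relation says that $\Delta(e^{tp})=0$.

If it holds, the coefficient of $b^\alpha$ gives $\Delta(z^\alpha e^{t\theta})=0$ for every $\alpha$. The coefficient of the lowest power of $t$ in $\Delta$ then annihilates every monomial. Hence $\Delta=0$. The converse is immediate.

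Part (b) is the coefficient of $t^r$ in $\Delta$. For (c), the image of $\nabla\theta$ has interior whenever the Hessian of $\theta$ at $0$ is invertible. ∎

Note that $b=-\nabla\theta(z)$ holds exactly when $z$ is a critical point of $p$.

## B Proofs

Sections B.1–B.3 assume (Ind) or (Dep).

### B.1 One value of the observed covariates

**Proposition 9.** *For generic $p\in P$, if $v\in P$ and $u_p(v)$ is a polynomial in $t$, then $v=c+A\cdot p$ with $c\in\mathbb R$ and $A\in\mathfrak g$.*

#### B.1.1 Reduction to affine vector fields

Take a polynomial solution of
$$\langle vL\rangle_p=\sum_{j\le r}s_jt^j\langle L\rangle_p .$$
If $r\ge1$, Lemma 8(b,c) and (2) give $s_r=0$. By descent we may take $r=0$, and we apply Lemma 8(b) once more. With (G1), this shows that for generic $p$,

$$u_p(v)\in\mathbb C[t]\ \Longrightarrow\ u_p(v)\text{ is a constant }c,\text{ and }v=c\text{ at all complex critical points of }p.\tag{3}$$

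The partial derivatives of a generic $p$ satisfy the hypotheses of Noether's theorem, as the example $\sum_i(z_i^k-z_i)$ shows. They have degree $k-1$, so $v-c=\xi\cdot\nabla p$ for an affine vector field $\xi$. Taking real parts, we may assume that $\xi$ is real.

Put $\delta_\xi(f)=L(\xi\cdot\nabla f)$. Then $\langle\delta_\xi\rangle_p=t\langle(v-c)L\rangle_p=0$. Moreover, $\delta_\xi=0$ holds exactly when the flow of $\xi$ preserves all moments, that is, when $\xi\in\mathfrak g$. It remains to prove that for generic $p$,

$$\langle\delta_\xi\rangle_p=0\quad\Longrightarrow\quad\xi\in\mathfrak g.\tag{4}$$

#### B.1.2 Proof of (4) under (Dep)

Choose a basis $\delta_1,\dots,\delta_r$ of the real space $\{\delta_\xi\}$, so that $r\le d^2+d$. Integration by parts represents $\delta_a$ by the continuous density $\rho_a=-\operatorname{div}(\xi_a\rho)$. These densities are linearly independent.

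Let $\sum_ac_a(p)\langle\delta_a\rangle_p=0$ be a polynomial solution. By Lemma 8(b), the function $\sum_ac_a(\theta,-\nabla\theta(z))\rho_a(z)$ has all moments zero. It has an exponential moment, so its Fourier transform is analytic and the function vanishes. Thus

$$\sum_ac_a(p)\rho_a(z)=0\quad\text{at every real critical point }z\text{ of }p.\tag{5}$$

We claim that through generic points $z^1,\dots,z^r$ there pass real cubics $f_1,\dots,f_d$ whose gradients are independent at each point.

Interpolation by cubics on $\{\alpha\in\mathbb N^d:|\alpha|\le3\}$ is uniquely solvable. Of these points, $\binom{d+3}{3}-d\ge d^2+d$ lie in $\{0,1,2\}^d$. For any $r$ of the latter, the cubics $f_j=z_j(z_j-1)(z_j-2)$ work. The interpolation conditions at this tuple are independent. So Cramer's rule extends the $f_j$ to cubics that depend rationally on the tuple and vanish on it. Their Jacobians remain nonzero generically, which proves the claim.

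The matrix $(\rho_a(z^i))$ is invertible on a nonempty open set of tuples. Choose a generic tuple in that set. The polynomial $\sum_jf_j^2$ lies in $P$ and has a nondegenerate minimum at each $z^i$. These minima persist under small perturbations. By (5), all $c_a$ vanish on an open set, hence identically. Now (G1) gives (4). ∎

#### B.1.3 Proof of (4) under (Ind)

By (G2), it suffices to verify (4) for one $p$. We take $p=\sum_i\lambda_iq_i(z_i)$, choosing generic cubics $q_i$ first and generic scalars $\lambda_i$ afterwards.

**Step 1: one variable.** Fix a coordinate, with moment functional $L$ and generic cubic $q$. Put
$$M=u_q(z),\qquad S=t\,u_q(q')=\frac{\langle DL\rangle_q}{\langle L\rangle_q},\qquad W=t\,u_q(zq').$$

**(F1)** *$M$ is not rational. If $S=\tau+\sigma M$ with $\tau,\sigma\in\mathbb C(t)$, then $\tau$ and $\sigma$ are finite at infinity.*

Consider a polynomial solution of $c_0+c_1M+c_2S=0$ with $\deg_tc_0,\deg_tc_1\le r$ and $\deg_tc_2<r$. By Lemma 8(b) and (2), $c_0^*(q)+c_1^*(q)z$ vanishes at both critical points of $q$. Hence $c_0^*=c_1^*=0$. By (G1), in every nontrivial relation at a generic $q$, the coefficient $c_2$ is nonzero and has maximal degree. Both assertions follow.

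**(F2)** *If $\alpha,\beta\in\mathbb C$ and $\alpha S+\beta W$ is a polynomial, then $\alpha=\beta=0$.*

By (3) applied to $v=(\alpha+\beta z)q'$, the combination is zero. At $q=z$ we have $S=t$ and $W=t^2+\cdots$, which are linearly independent. By (G2), they are independent for generic $q$.

**(F3)** *If $S=\tau+\gamma t^{-e}M$ with $\gamma\in\mathbb C$, $e\ge0$ and $\tau\in\mathbb C[t^{-1}]$, then the coordinate is Gaussian.*

The relation makes the coefficient sequences $([t^j]S)_{j\ge1}$ and $([t^{j+e}]M)_{j\ge1}$ linearly dependent. At $q=z$ we have $S=t$, and $M$ is the derivative of the cumulant series. For a non-Gaussian coordinate, the two sequences are then independent by Marcinkiewicz's theorem. Apply (G2) for each $e$.

**Step 2: separating the coordinates.** Let $V_i$ be the $\mathbb C(t)$-span of $1,M_i,S_i,W_i$. From these four series choose a basis $(f_{i,a})_a$ that contains $1$ and $M_i$. We claim that for generic $\lambda$, the products $\prod_if_{i,a_i}(\lambda_it)$ are linearly independent over $\mathbb C(t)$.

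Otherwise (G1) gives a nontrivial relation with coefficients in $\mathbb C[t,\lambda]$. Group its monomials $t^j\lambda^\alpha$ by the value of $j-|\alpha|$. Each group is a separate relation. We obtain a nontrivial relation with polynomial coefficients in the independent variables $t_i=\lambda_it$.

But for each $i$, the series $t_i^jf_{i,a}(t_i)$ are linearly independent over $\mathbb C$. Products of independent families in separate variables are independent, which proves the claim.

We also choose $\lambda$ so that the nonzero zeros and poles of rational functions belonging to different coordinates do not coincide after rescaling. Only finitely many such functions matter below, and they do not depend on $\lambda$.

**Step 3: off-diagonal terms.** Write $\xi=Az+a$. From now on, every series with index $i$ is evaluated at $\lambda_it$. By independence of the $Z_i$, the equation $\langle\delta_\xi\rangle_p=0$ becomes

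$$\sum_{i\ne j}A_{ij}S_iM_j+\sum_i(A_{ii}W_i+a_iS_i)=0.\tag{6}$$

Expand in the chosen bases:
$$S_i=\tau_i+\sigma_iM_i+S_i^\perp,\qquad W_i=\nu_i+\omega_iM_i+W_i^\perp,$$
where the last terms involve only the remaining basis elements. Step 2 lets us compare coefficients in (6). For $i\neq j$ we get

$$A_{ij}S_i^\perp=0,\qquad A_{ij}\sigma_i+A_{ji}\sigma_j=0,\qquad\sum_{l\ne j}A_{lj}\tau_l+A_{jj}\omega_j+a_j\sigma_j=0.$$

Suppose that $A_{ij}\ne0$. The first equation gives $S_i^\perp=0$. By the second equation and the separation of zeros and poles, $\sigma_i$ is a constant multiple of a power of $t$. By the third, $\tau_i$ has no pole in $\mathbb C\setminus\{0\}$. Both are finite at infinity by (F1). So (F3) shows that $Z_i$ is Gaussian.

For a standard Gaussian, $DL=zL$, so $\sigma_i=1$. The second equation now gives $A_{ji}\ne0$. Hence $Z_j$ is also Gaussian, and $A_{ji}=-A_{ij}$.

The off-diagonal part of $A$ is therefore antisymmetric and supported on the Gaussian coordinates. It lies in $\mathfrak g$, and we subtract it.

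**Step 4: diagonal terms.** What remains is $\sum_i(A_{ii}W_i+a_iS_i)=0$. By Step 2, each summand is rational.

The rational members of $\mathbb CW_i+\mathbb CS_i$ have their poles in a fixed finite set. This set excludes $0$, because they are power series. After rescaling, the sets for different $i$ are disjoint. So every summand is a polynomial, and (F2) gives $A_{ii}=a_i=0$. This proves (4) and Proposition 9. ∎

### B.2 Two values of the observed covariates

Consider pairs $p,p'\in P$ with the same homogeneous part $h$ of degree $k$. Call such a pair *good* if:

- the map $A\mapsto A\cdot h$ is injective on $\mathfrak g$;
- the only solutions in $P\times P$ of $u_p(v)=u_{p'}(v')$ are $v=c+A\cdot p$ and $v'=c+A'\cdot p'$, with $c\in\mathbb R$ and $A,A'\in\mathfrak g$.

**Proposition 10.** *The good pairs form a nonempty Zariski-open set.*

*Proof.* The first condition is open, and it holds for $h=\sum_iz_i^k$ because $k\ge3$. Under it, the listed solutions form a space of dimension $1+2\dim\mathfrak g$, so the second condition is open too. By (G1) and Proposition 9, it suffices to show that $u_p(v)$ is a polynomial in $t$ for every polynomial solution of

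$$\langle vL\rangle_p\,\langle L\rangle_{p'}=\langle L\rangle_p\,\langle v'L\rangle_{p'}.\tag{7}$$

Write $p=h+\theta+b\cdot z$, where $\theta$ has terms of degrees $2,\dots,k-1$. Put $\eta=(\theta,b)$, and use primes for $p'$.

**Step 1: $u_p(v)$ is rational.** Choose $f_0=1,f_1,\dots,f_r\in P$ so that the series $\langle f_aL\rangle_p$ form a basis of the span of $\{\langle fL\rangle_p:f\in P\}$ over $\mathbb C(t,h,\eta)$.

Let $\theta^\alpha$ range over the monomials in the coefficients of $\theta$. By Lemma 8(a), the elements $\theta^\alpha B^\beta(f_aL)$ are linearly independent over the domain $\mathcal R=\mathbb C[t^{\pm1},h]$. They lie in the free $\mathcal R$-module $\mathcal L[t^{\pm1},h,\theta]$. Their tensor products with the primed copies are also independent over $\mathcal R$, as one sees by passing to its fraction field.

The space $\mathcal L\otimes\mathcal L$ embeds in the functionals on $\mathbb C[z,z']$. Apply Lemma 8(a) in $2d$ variables to $p(z)+p'(z')$. It shows that the products $\langle f_aL\rangle_p\langle f_{a'}L\rangle_{p'}$ are linearly independent over $\mathbb C(t,h,\eta,\eta')$.

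Now expand
$$\langle vL\rangle_p=\sum_aR_a\langle f_aL\rangle_p,\qquad\langle v'L\rangle_{p'}=\sum_aR'_a\langle f_aL\rangle_{p'}.$$
The denominators of the $R_a$ are free of $\eta'$, and those of the $R_a'$ are free of $\eta$. Equation (7) forces $R_a=R_a'=0$ for $a\ge1$, and $R_0=R_0'$. In lowest terms, therefore,
$$u_p(v)=\frac{R(t,h,\eta,\eta')}{Q(t,h)}.$$

**Step 2: there are no poles.** Let $Q(t_0,h_0)=0$ with $t_0\ne0$, and fix $\eta'$. Apply Lemma 8(a) to $Q\langle vL\rangle_p=R\langle L\rangle_p$ and evaluate at $(t_0,h_0)$:
$$R\big(t_0,h_0,\theta,\ t_0^{-1}D-\nabla h_0-\nabla\theta,\ \eta'\big)L=0\quad\text{for all }\theta.$$

Suppose that $R(t_0,h_0,\cdot,\eta')$ is nonzero, and let $R^*$ be its leading homogeneous part in $(\theta,b)$. The terms of highest degree in $\theta$ give $R^*(\theta,-\nabla\theta(z))L=0$. Since $k\ge3$, the range of $\theta$ includes the quadratic forms. This contradicts (2) and Lemma 8(c).

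So $R$ vanishes wherever $Q=0$ and $t\ne0$. As $R$ and $Q$ are coprime, $Q$ is a constant times a power of $t$. Since $u_p(v)$ is a power series, it is a polynomial. ∎

### B.3 Theorem 3

We differentiate a hypothetical second solution, as is done in proofs of generic Torelli theorems (Donagi, 1983).

By Hilbert's basis theorem, we can choose $J$ so that each of the equations $F(\psi)=F(\phi)$ and $dF(\phi)v=0$ implies its analogue for cumulants of all orders. The implications $3\Rightarrow1\Rightarrow2$ follow from the Observation and Lemma 1. We prove $2\Rightarrow3$.

**Step 1: regular mechanisms.** The part of $\phi$ of degree $k$ in $z$ does not involve $x$. Call it the *top form* of $\phi$. For $a\ne a'$, the linear map $\phi\mapsto(\phi_a,\phi_{a'})$ is onto the pairs with a common top form.

Call $\phi$ *regular* if $(\phi_a,\phi_{a'})$ is good for some $(a,a')$. It is then good for a Zariski-dense open set of $(a,a')$. By Proposition 10, the nonregular mechanisms form a proper algebraic set $\mathcal Z$, which is $G$-invariant.

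Let $\phi$ be regular and $dF(\phi)v=0$. Then $u_{\phi_x}(v_x)$ is independent of $x$ and has zero constant term. Hence $v_x=A_x\cdot\phi_x$ for generic $x$, with $A_x\in\mathfrak g$. Comparing top forms shows that $A_x$ is constant. Thus

$$\ker dF(\phi)=\mathfrak g\cdot\phi,\qquad\operatorname{rank}dF(\phi)=r:=\dim\mathcal P_k-\dim G.\tag{8}$$

Next we show that $\dim F(\mathcal Z)<r$. Take a nonzero polynomial vanishing on $\mathcal Z$, and average its square over $G$. This gives a nonzero invariant polynomial $f$ that vanishes on $\mathcal Z$.

Any $r+1$ invariant polynomials have dependent differentials at regular points, so they are algebraically dependent. Apply this to $f$ and any $r$ components of $F$. Divide the relation by the largest possible power of $f$ and restrict it to $\mathcal Z$. The $r$ components then satisfy a nontrivial relation on $\mathcal Z$, as required.

By (8), the set $F^{-1}(F(\mathcal Z))$ has empty interior.

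**Step 2: a second solution.** Let $\mathcal B$ be the set of $\phi$ for which some $\psi$ outside the $G$-orbit of $\phi$ satisfies $F(\psi)=F(\phi)$. The group $G$ is defined by polynomial moment equations, so $\mathcal B$ is semialgebraic. Suppose that it has interior.

Then there are an open set $\mathcal U$ and a smooth map $\Psi:\mathcal U\to\mathcal P_k$ such that $F\circ\Psi=F$ and $\Psi(\phi)$ is never in the orbit of $\phi$. By Step 1, we may shrink $\mathcal U$ so that every $\Psi(\phi)$ is regular.

Let $h_0$ be the top form of one value of $\Psi$. Let $\mathcal S$ be a linear complement of $\mathfrak g\cdot h_0$ among the forms of degree $k$. The map $(g,h)\mapsto h\circ g$ on $G\times(h_0+\mathcal S)$ is a local diffeomorphism at $(I,h_0)$. So we may compose $\Psi(\phi)$ with a smoothly varying element of $G$, and shrink $\mathcal U$, to arrange that the top form $h$ of every $\Psi(\phi)$ satisfies

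$$h\in h_0+\mathcal S,\qquad\mathcal S\cap\mathfrak g\cdot h=0.\tag{9}$$

**Step 3: the derivative of $\Psi$.** Fix $\phi\in\mathcal U$. Put $\psi=\Psi(\phi)$ and $\Lambda=d\Psi(\phi)$. Differentiating (1) shows that for every $v\in\mathcal P_k$, the series

$$e_v:=u_{\psi_x}\big((\Lambda v)_x\big)-u_{\phi_x}(v_x)\tag{10}$$

is independent of $x$ and has zero constant term. It is linear in $v$.

Let $\ell$ be a linear form in $z$, and let $(\psi_a,\psi_{a'})$ be good. Take
$$v=x_1^i(x_1-a_1)(x_1-a_1')\ell,\qquad0\le i\le k-3.$$
Then $v_a=v_{a'}=0$, so
$$u_{\psi_a}((\Lambda v)_a)=e_v=u_{\psi_{a'}}((\Lambda v)_{a'}).$$
Goodness makes $e_v$ constant, hence zero. As $(a,a')$ varies, these $v$ span all $y(x_1)\ell$ with $\deg y\le k-1$. Thus $e_v=0$ for every such direction.

Now take $v=(x_1^i-a_1^i)\ell$ with $i\le k-1$ and $a$ generic. By (10), $u_{\psi_a}((\Lambda v)_a)=0$. Goodness, applied with $v'=0$, gives $(\Lambda v)_a=A\cdot\psi_a$ for some $A\in\mathfrak g$. The top form of $\Lambda v$ lies in $\mathcal S$, so (9) forces $A=0$. Since this holds for generic $a$,

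$$\Lambda(x_1^i\ell)=x_1^i\,\Lambda\ell\qquad(0\le i\le k-1).\tag{11}$$

The case $i=k-1$ shows that $\Lambda\ell$ has degree at most one. Its mean over $Z$ is zero for every $x$. Hence $\Lambda\ell$ is a linear form in $z$ alone.

**Step 4: integration.** The conclusions of Step 3 hold at every point of $\mathcal U$. For linear forms $\ell,\ell'$, symmetry of second derivatives and (11) give
$$\partial_{x_1\ell'}(\partial_\ell\Psi)=\partial_\ell(\partial_{x_1\ell'}\Psi)=x_1\,\partial_\ell\partial_{\ell'}\Psi.$$
The left side does not involve $x$, so both sides vanish. Therefore
$$\Psi(\phi+\ell)=\psi+\ell\circ T$$
for small $\ell$, where $T$ is a linear map.

Since $e_\ell=0$ throughout $\mathcal U$, each difference $\kappa_j(\psi_x+\ell\circ T)-\kappa_j(\phi_x+\ell)$ is constant in $\ell$. Lemma 6 gives $T\in G$ and $\psi=\phi^T$. This contradicts the choice of $\Psi$.

So $\mathcal B$ has empty interior. Take $\mathcal E$ to be the Zariski closure of $\mathcal B\cup\mathcal Z$. ∎

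### B.4 Theorem 5

Only necessity needs proof. Let $\psi$ be source-equivalent to $\phi$, with primed parameters. Since $\tanh$ is odd, we may assume that $\omega_j:=2w_{j1}>0$ and $\omega'_j:=2w'_{j1}\ge0$. Let $U$ and $U'$ be the matrices with rows $2W_j$ and $2W_j'$.

Fix $x_2,\dots,x_m$ and write $s=x_1$. Use $\tanh y=(1-e^{-2y})/(1+e^{-2y})$ and expand $H$ at $(1,\dots,1)$. For large $s$, uniformly for bounded $z$,

$$\phi=\sum_{\alpha\in\mathbb N^n}c_\alpha\,e^{-(\alpha\cdot\omega)s}\,e^{-\alpha\cdot Uz}.\tag{12}$$

The exponents $\alpha\cdot\omega$ are distinct. The coefficients $c_{e_j}$, where $e_j$ is the $j$-th unit vector, are nonzero. The function $\psi$ has a similar expansion in the neurons with $\omega_j'>0$, with coefficients depending on $z$. All these series converge absolutely and have discrete sets of exponents, so their coefficients are unique.

**Step 1: means.** By (1), $\phi_x$ and $\psi_x$ have the same mean. The term $e^{-\omega_js}$ occurs in that mean with nonzero coefficient. So $\omega=K\omega'$ for a matrix $K$ with entries in $\mathbb N$. It follows that the $n$ numbers $\omega_j'$ are linearly independent over $\mathbb Q$. In particular they are positive, and $K$ is unique.

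Thus $\psi$ has an expansion of the form (12), with distinct exponents $\gamma\cdot\omega'$. Each of its nonzero terms contributes a nonzero term to the mean. So its exponent equals some $\alpha\cdot\omega$, which forces $\gamma=K^\top\alpha$. With $\widetilde U=KU'$, we obtain
$$\psi=\sum_\alpha\tilde c_\alpha\,e^{-(\alpha\cdot\omega)s}\,e^{-\alpha\cdot\widetilde Uz},\qquad\tilde c_0=c_0.$$

**Step 2: higher moments.** As $s\to\infty$, both mechanisms converge to $c_0$ uniformly on the support of $Z$. So the constants in (1) vanish, and all moments of $\phi_x(Z)$ and $\psi_x(Z)$ agree.

Compare the coefficients of $e^{-(\alpha\cdot\omega)s}$ in the moments of order $|\alpha|$ about $c_0$. Only products of first-order terms contribute. Hence the bounded random vectors
$$\big(c_{e_j}e^{-(UZ)_j}\big)_{j\le n}\qquad\text{and}\qquad\big(\tilde c_{e_j}e^{-(\widetilde UZ)_j}\big)_{j\le n}$$
have the same moments, and therefore the same law. Take logarithms of absolute values and center. This gives $\widetilde UZ\overset d=UZ$.

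**Step 3: conclusion.** The support of $Z$ spans $\mathbb R^d$, so the range of $\widetilde U$ lies in that of $U$. Since $U$ is injective, $\widetilde U=Ug$ for a unique $g$, and $g\in G$. Equality of the means now gives $\tilde c_\alpha=c_\alpha$ for all $\alpha$.

The matrix $g$ is determined by $K$, $U$ and $U'$, so it does not depend on $x_2,\dots,x_m$. By analyticity, $\psi=\phi^g$ everywhere. ∎

### B.5 Theorem 7

Use a $G$-invariant Euclidean norm on $\mathcal P_k$. There is $c>0$ such that, on the ball,
$$\|F(\psi)-F(\phi)\|\ge c\min_{g\in G}\|\psi-\phi^g\|.$$
Near the orbit of $\phi$, this follows from (8), because $dF$ is injective on the normal spaces of the orbit. Away from the orbit, it follows from Theorem 3 and compactness.

The regressions are correctly specified, with invertible population Gram matrices and finite error variances. So $\widehat F-F(\phi)=O_P(N_s^{-1/2})$. Also $\sup\|\widetilde F-F\|=O_P(N_t^{-1/2})$ on the ball, because $F$ is polynomial in finitely many moments of $Z$. Finally, the definition of $\widehat\phi$ gives
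$$\|F(\widehat\phi)-F(\phi)\|\le2\|\widehat F-F(\phi)\|+2\sup\|\widetilde F-F\|.\qquad∎$$

### B.6 Proposition 2

**(a)** Let $\Phi$ be the distribution function of $Z$. The map $T=\Phi^{-1}\circ(1-\Phi)$ is analytic on the interior of the support and preserves the law of $Z$. That law is asymmetric, so $G=\{I\}$.

**(b)** Before standardization, take independent Gamma variables of shapes $1,2,3$ and scale one. Then $Z_1+Z_2\overset d=Z_3$. So $f(x,z_1+z_2)$ and $f(x,z_3)$ are source-equivalent for every polynomial $f$. An affine symmetry preserves the positive orthant, so it permutes and rescales the coordinates. Since the shapes are distinct, it is the identity.

**(c)** Before standardization, take the density proportional to $f(z)e^{-|z|^2/2}$, where
$$f(z)=1+\sum_{j=1}^dj(z_j-1)^2.$$
For an affine symmetry $g$, the function $e^{(|gz|^2-|z|^2)/2}$ is rational, so $g$ is orthogonal. Then $f\circ g=f$, which forces $g=I$.

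Let $\phi=z^\top Az+(b+xb')\cdot z+c(x)$, and let $g\in O(d)$. Gaussian integration writes $\mathbb Ee^{it\phi(x,gZ)}$ as a product of two factors. The first is free of $g$. The second is the formal Gaussian expectation of $f\circ g^{-1}$, with covariance $\Sigma=(I-2itA)^{-1}$ and mean $it\Sigma(b+xb')$.

After multiplication by $\det(I-2itA)^2$, the second factor is a real polynomial in $(it,x)$, of degrees at most $2d$ and $2$. So the source law of $\phi^g$ depends on $g$ only through a polynomial map $O(d)\to\mathbb R^{6d+3}$.

For $d\ge14$ we have $\dim O(d)>6d+3$, so the fiber through almost every $g$ has positive dimension. Almost every $\phi$ has trivial stabilizer in $O(d)$, and $O(d)$ preserves Lebesgue measure on $\mathcal P_2$. Fubini's theorem gives the claim. ∎
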